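# Gains are monotone: a short proof of the transfer learning phase diagram for deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining can help or hurt on a task with little data, and deep linear networks are one of the few models in which the outcome can be computed exactly. Tahir, Ganguli and Rotskoff found the risk of linear transfer in this model, and with it a phase diagram that compares transfer with training from scratch. We give a short, self-contained proof of their theorem, at every depth and under the same hypotheses. The usual analysis of singular vectors is replaced by one application of the Cauchy–Schwarz inequality, which shows that the gains of the layers are monotone. Both the collapse of the pretrained features and the minimum norm bias of scratch training then follow in a few lines, with explicit error bounds. The same inequality determines the outcome of fine-tuning. We recover the published fine-tuning formula for noiseless labels, and we correct it for noisy labels.

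## 1 Introduction

A pretrained network is worth adapting only if it beats a network trained on the new data alone. Tahir et al. (2025), hereafter TGR, make this comparison exactly for deep linear networks. Their main theorem (Theorem 3.7 of the ICML version) concerns source and target vectors at angle $\theta$. It states that refitting the last layer on $n$ samples with noise variance $\sigma^2$ gives expected risk

$$\sin^2\theta+\frac{\sigma^2+\sin^2\theta}{n-2}.$$

Subtracting this from the risk of scratch training gives their phase diagram.

Most of the work lies in finding the endpoint of gradient flow. The existing proof shows that every layer is nearly of rank one, that the top singular vectors of adjacent layers nearly agree, and that the top singular values stay away from zero. None of these steps is needed. We follow the readout vector back through the network and observe that each layer stretches it at least as much as the previous one did.

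**Related Work**

**Transfer in linear networks.** Theorems 3.4–3.9 below are numbered to match their counterparts in TGR, and the limiting formulas in Theorems 3.4–3.8 are not new. For fine-tuning, Shachaf et al. (2021, Section 5) found that the retained part of the source vector is rescaled by a depth-dependent factor. They assume exactly balanced layers, noiseless labels and convergence of training. The factor in our Theorem 3.9 is theirs. We derive it under the hypotheses of TGR, which exclude exact balance, and compute its effect on transferability.

**Conservation laws and alignment.** The conserved layer imbalances are due to Arora et al. (2018) and Du et al. (2018). The singular vector argument goes back to Ji and Telgarsky (2019). TGR use the version of Yun et al. (2021), and Marion and Chizat (2024, Lemma 2) give a compact quantitative form. From Yun et al. we keep the observation that the first layer is frozen in directions orthogonal to the data. Our convergence lemma is the standard Polyak–Łojasiewicz argument, and sharper rates are in Min et al. (2023) and Al Mamun et al. (2026).

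**Layer gains.** Gains along a signal path appear in work on flat minima (Mulayoff and Michaeli, 2020). The closest statement to our Lemma 3.3 that we know is in Fang et al. (2026, Section 3), who note that at an exactly balanced minimum the gains on an input are monotone. We use only a one-sided imbalance, start the path at the readout, and apply the inequality to identify the endpoint of training.

**Gaussian least squares.** The finite-sample risk calculation is classical (Breiman and Freedman, 1983; Belkin et al., 2020). We include its proof. It takes the place of the Stieltjes transform used by TGR.

**Our contributions**

- We prove the linear transfer theorem and its phase diagram without singular vectors or limiting spectral laws. The whole proof is Appendices A and B.1–B.6, and it assumes no result about neural networks.
- We bound the errors in feature collapse and in the minimum norm bias explicitly, at nonzero initialization scale.
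- We obtain the ridge formula from the law of large numbers, with no saddle point calculation.
- We show that the fine-tuning formula of TGR holds in the overparameterized regime if and only if the labels are noiseless, and we prove the general formula.

## 2 Theoretical setting

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the **Frobenius** norm of a matrix, and $A^+$ is the pseudoinverse of $A$.

Inputs are $x\sim\mathcal N(0,I_d)$. Source and target labels are $\beta_{\rm s}^Tx$ and $\beta_{\rm t}^Tx$ plus independent $\mathcal N(0,\sigma^2)$ noise. A model $x\mapsto\beta^Tx$ is pretrained on the source population loss. It is then adapted to a target sample with data matrix $X\in\mathbb R^{n\times d}$ and labels $y=X\beta_{\rm t}+\epsilon$. Up to additive constants, both losses have the form

$$\mathcal L=\tfrac12\|A\beta-b\|^2,\qquad (A,b)=(I,\beta_{\rm s})\quad\text{or}\quad (A,b)=\tfrac1{\sqrt n}(X,y). \tag{1}$$

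We write $Q=I-A^+A$ for the orthogonal projector onto $\ker A$. The parameters $\Theta$ follow the gradient flow $\dot\Theta=-\nabla\mathcal L$.

The target risk is $\mathcal R=\|\beta-\beta_{\rm t}\|^2$. The *transferability* of a method is $\mathcal T=\mathbb E(\mathcal R_{\rm sc}-\mathcal R)$, where $\mathcal R_{\rm sc}$ is the risk after training from scratch and the expectation is over the target sample.

## 3 Deep linear networks: one inequality suffices

Fix a depth $L\ge2$, hidden layers $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$ and a readout $W_L\in\mathbb R^d$. Put

$$\Phi=W_1\cdots W_{L-1},\qquad \beta=\Phi W_L.$$

The hypotheses are those of TGR.

**Assumption 3.1.** The target samples are independent, $\|\beta_{\rm s}\|=\|\beta_{\rm t}\|=1$, and $\beta_{\rm s}^T\beta_{\rm t}=\cos\theta$. Pretraining and scratch training start from $W_l=\alpha\bar W_l$ with $\alpha\ne0$, where for some $\mu>0$

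$$\bar W_l^T\bar W_l-\bar W_{l+1}\bar W_{l+1}^T\succeq\mu I,\qquad 1\le l<L. \tag{2}$$

We measure the initialization by $\delta=|\alpha|\,\|\bar W_1\|$. Limits are taken in the order $t\to\infty$, then $\alpha\to0$. The *high-dimensional limit*, $n,d\to\infty$ with $n/d\to\gamma$, comes last.

### 3.1 Layer gains decrease toward the readout

Call the weights *admissible* if, for all $l<L$,

$$W_l^TW_l\succeq W_{l+1}W_{l+1}^T+\alpha^2\mu I,\qquad \|W_l\|^2\le\|W_L\|^2+\delta^2. \tag{3}$$

Appendix A checks that the weights are admissible at every stage of training, and that $QW_1$ is constant along the flow of (1).

**Lemma 3.2.** *In pretraining, scratch training and fine-tuning, the flow exists for all time and the weights converge. The final predictor satisfies $\beta=A^+b+Q\beta$.*

The proof is in Appendix B.1. Now let $h_l=W_l\cdots W_L$, with $h_{L+1}=1$, so that $h_1=\beta$. Admissible hidden layers are invertible, so if $W_L\neq0$ then no $h_l$ vanishes. In that case define directions $u_l$ and *gains* $g_l$ by

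$$u_l=\frac{h_l}{\|h_l\|},\qquad g_l=\frac{\|h_l\|}{\|h_{l+1}\|},\qquad\text{so that}\quad W_lu_{l+1}=g_lu_l.$$

**Lemma 3.3 (Monotone gains).** *Admissible weights with $W_L\ne0$ satisfy $g_1\ge g_2\ge\dots\ge g_L=\|W_L\|$. Consequently, all admissible weights satisfy*

$$\|W_L\|\le\|\beta\|^{1/L},\qquad \|h_2\|\le\|\beta\|^{1-1/L}. \tag{4}$$

The proof is in Appendix B.2. The first bound in (4) controls pretraining, and the second controls scratch training.

### 3.2 Pretraining leaves a single feature

**Theorem 3.4.** *After pretraining, $\beta=\beta_{\rm s}$ and*

$$\|\Phi-\beta_{\rm s}W_L^T\|^2\le(1+\delta^2)^{L-1}-1.$$

*As $\alpha\to0$, the matrix $\Phi$ stays bounded, and each of its limit points has the form $\Phi_0=\beta_{\rm s}v^T$ with $\|v\|=1$. In particular, $\Phi\Phi^T\to\beta_{\rm s}\beta_{\rm s}^T$.*

The proof is in Appendix B.3. The vector $v$ is only a choice of coordinates in the last hidden layer. We neither need nor claim that it is unique, since every limit point gives the same transferred predictor.

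### 3.3 Scratch training selects the solution of least norm

**Theorem 3.5.** *For any data $(X,y)$ and any $\delta<1$, the final scratch-trained predictor satisfies*

$$\|\beta-X^+y\|\le\frac{\delta}{1-\delta}\,\bigl(1+\|X^+y\|\bigr).$$

*It therefore tends to $\beta_{\rm sc}=X^+y$ as $\alpha\to0$.*

**Theorem 3.6.** *The expected risk of $\beta_{\rm sc}$ is*

$$\mathbb E\mathcal R_{\rm sc}=\begin{cases}1-\dfrac nd+\dfrac{\sigma^2n}{d-n-1},& n\le d-2,\\[2ex] \dfrac{\sigma^2d}{n-d-1},& n\ge d+2.\end{cases}$$

These two results are proved in Appendices B.4 and B.5.

### 3.4 Linear transfer

Linear transfer freezes the limiting features $\Phi_0$ and returns the predictor $\Phi_0\hat w$, where $\hat w$ is the minimizer of least norm of

$$\frac1{2n}\|X\Phi_0w-y\|^2+\frac\lambda2\|w\|^2. \tag{5}$$

As in the proof of TGR, the limit $\alpha\to0$ precedes the refit. This order is part of the statement: for $\alpha\ne0$ the matrix $\Phi$ is invertible, so an unregularized refit with $n\ge d$ would just return $X^+y$.

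**Theorem 3.7 (Main theorem of TGR).** *Under Assumption 3.1, for $\lambda=0$, every $L\ge2$ and every $n\ge3$,*

$$\mathbb E\mathcal R_{\rm lt}=\sin^2\theta+\frac{\sigma^2+\sin^2\theta}{n-2}.$$

*In the high-dimensional limit,*

$$\mathcal T_{\rm lt}\to\begin{cases}\dfrac{(1-\gamma)^2+\gamma\sigma^2}{1-\gamma}-\sin^2\theta,&\gamma<1,\\[2ex] \dfrac{\sigma^2}{\gamma-1}-\sin^2\theta,&\gamma>1.\end{cases}$$

The proof is in Appendix B.6. The sign of the last expression is the phase diagram. By Theorem 3.4, linear transfer is a regression on one variable, and the part of the target orthogonal to $\beta_{\rm s}$ enters twice: once as irreducible error and once as extra label noise.

#### 3.4.1 A ridge penalty only shrinks the signal

**Theorem 3.8.** *Under Assumption 3.1, for fixed $\lambda\ge0$,*

$$\lim_{n\to\infty}\mathbb E\mathcal R^\lambda_{\rm lt}=1-\frac{1+2\lambda}{(1+\lambda)^2}\cos^2\theta.$$

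The proof is in Appendix B.7.

### 3.5 Fine-tuning

Fine-tuning runs the flow of the target loss on all layers, starting from the pretrained weights. Let $\beta_{\rm ft}$ be the limit as $\alpha\to0$ of its final predictor. Here $Q=I-X^+X$.

**Theorem 3.9.** *Under Assumption 3.1, almost surely $\beta_{\rm ft}=\beta_{\rm sc}$ if $n\ge d$. If $n<d$, then almost surely*

$$\beta_{\rm ft}=\beta_{\rm sc}+c\,Q\beta_{\rm s},\qquad c^{2L/(L-1)}=\|\beta_{\rm sc}\|^2+c^2\|Q\beta_{\rm s}\|^2, \tag{6}$$

*where $c$ is the unique positive root. In the high-dimensional limit with $0<\gamma<1$,*

$$\mathcal T_{\rm ft}\to(1-\gamma)\,c_*\,(2\cos\theta-c_*), \tag{7}$$

*where $c_*$ is the unique positive root of*

$$c_*^{2L/(L-1)}=\gamma+\frac{\gamma\sigma^2}{1-\gamma}+(1-\gamma)c_*^2.$$

*Moreover, $c_*=1$ if $\sigma=0$, and $c_*>1$ if $\sigma>0$.*

The proof is in Appendix B.8. TGR state the value $(1-\gamma)(2\cos\theta-1)$ at every noise level. This agrees with (7) when $\sigma=0$. When $\sigma>0$, it is too large by

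$$(1-\gamma)(c_*-1)(c_*+1-2\cos\theta)>0.$$

The reason is that conservation of $QW_1$ does not imply conservation of $Q\beta=QW_1h_2$. Fitting noise lengthens $h_2$, which amplifies the retained source component. Positive transfer therefore requires $\cos\theta>c_*/2$.

For example, $L=2$, $\gamma=1/2$ and $\sigma=1$ give $c_*^2=3/2$. Orthogonal tasks then have transferability $-3/4$, where the published value is $-1/2$. At the noise level $\sigma=0.2$ simulated by TGR, the same $L$ and $\gamma$ give $c_*\approx1.013$, so the discrepancy there is small.

## 4 Conclusion

The linear transfer phase diagram rests on the monotonicity of the layer gains and on one inverse chi-square moment. Monotonicity bounds the readout and the product of the later layers by powers of $\|\beta\|$, and these two bounds identify both the pretrained features and the scratch-trained predictor. It also accounts for the change of scale during fine-tuning. We have not treated the ReLU experiments of TGR or their supplementary results on dataset distances and finite source samples.

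## Impact Statement

This paper simplifies, and in one case corrects, results about an idealized model. We expect no direct societal consequences.

## A Consequences of the initialization assumption

With $r=A^T(A\beta-b)$, the flow of (1) is

$$\dot W_l=-(W_1\cdots W_{l-1})^T\,r\,h_{l+1}^T.$$

Since $Qr=0$, the matrix $QW_1$ is constant.

The same formula gives $W_l^T\dot W_l=\dot W_{l+1}W_{l+1}^T$. Adding the transpose shows that $D_l=W_l^TW_l-W_{l+1}W_{l+1}^T$ is constant. This holds for both losses, so $D_l$ keeps its initial value through fine-tuning too. Assumption (2) now gives the first part of (3). Taking traces gives the second:

$$\|W_l\|^2-\|W_L\|^2=\sum_{k=l}^{L-1}\operatorname{tr}D_k\le\sum_{k=1}^{L-1}\operatorname{tr}D_k=\alpha^2\bigl(\|\bar W_1\|^2-\|\bar W_L\|^2\bigr)\le\delta^2.$$

Both conditions are closed, so they also hold for limits of the weights as $t\to\infty$.

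## B Proofs

### B.1 Proof of Lemma 3.2

Let $e=A(\beta-A^+b)$. Then $\mathcal L=\frac12\|e\|^2+\text{const}$ and $r=A^Te$. The hidden layers are square, so (3) gives $\|W_l^Tw\|\ge|\alpha|\sqrt\mu\,\|w\|$ for all $w$ and all $l<L$. Also, $A^T$ is injective on the range of $A$, which contains $e$. Hence there is $\nu>0$, independent of time, with

$$\|\dot\Theta\|\ge\|\dot W_L\|=\|\Phi^TA^Te\|\ge\nu\|e\|.$$

If $e=0$, the flow is stationary. Otherwise $\dot{\mathcal L}=-\|\dot\Theta\|^2$ gives

$$-\frac{d}{dt}\|e\|=\frac{\|\dot\Theta\|^2}{\|e\|}\ge\nu\|\dot\Theta\|\ge\nu^2\|e\|.$$

By the first inequality, the trajectory has length at most $\|e(0)\|/\nu$, so it exists for all time and converges. By the second, $e\to0$. Thus the final predictor satisfies $(I-Q)\beta=A^+A\beta=A^+b$. ∎

### B.2 Proof of Lemma 3.3

Suppose $W_L\neq0$. For $l<L$, the first part of (3) and Cauchy–Schwarz give

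$$g_l=\|W_lu_{l+1}\|\ \ge\ \|W_{l+1}^Tu_{l+1}\|\ \ge\ u_{l+1}^TW_{l+1}u_{l+2}=g_{l+1}.$$

The product of the gains is $\|\beta\|$, so $g_L\le\|\beta\|^{1/L}\le g_1$. Since $\|W_L\|=g_L$ and $\|h_2\|=\|\beta\|/g_1$, this proves (4). If $W_L=0$, then (4) is trivial. ∎

### B.3 Proof of Theorem 3.4

Lemma 3.2 with $A=I$ gives $\Phi W_L=\beta_{\rm s}$. By (4), $\|W_L\|\le1$. By (3) and submultiplicativity, $\|\Phi\|^2\le(1+\delta^2)^{L-1}$. Therefore

$$\|\Phi-\beta_{\rm s}W_L^T\|^2=\|\Phi\|^2-2+\|W_L\|^2\le(1+\delta^2)^{L-1}-1.$$

The pair $(\Phi,W_L)$ is bounded as $\alpha\to0$. Any limit point $(\Phi_0,v)$ satisfies $\Phi_0=\beta_{\rm s}v^T$ and $\Phi_0v=\beta_{\rm s}$, so $\|v\|=1$. ∎

### B.4 Proof of Theorem 3.5

By Lemma 3.2 and conservation of $QW_1$, we have $\beta-X^+y=QW_1h_2=\alpha Q\bar W_1h_2$. Then (4) gives

$$\|\beta-X^+y\|\le\delta\|\beta\|^{1-1/L}\le\delta(1+\|\beta\|)\le\delta\bigl(1+\|X^+y\|+\|\beta-X^+y\|\bigr).$$

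Rearranging proves the claim. ∎

### B.5 Proof of Theorem 3.6

Let $G$ be an $m\times k$ matrix of independent standard Gaussians, with $m\ge k+2$. By the Schur complement formula, $1/[(G^TG)^{-1}]_{ii}$ is the squared distance from column $i$ to the span of the other columns. Conditioning on those columns shows that it has law $\chi^2_{m-k+1}$. Since $\mathbb E[1/\chi_j^2]=1/(j-2)$ for $j\ge3$,

$$\mathbb E\|G^+\|^2=\mathbb E\operatorname{tr}(G^TG)^{-1}=\frac{k}{m-k-1}. \tag{8}$$

Now $\beta_{\rm sc}-\beta_{\rm t}=-Q\beta_{\rm t}+X^+\epsilon$ is an orthogonal sum. By rotation invariance, $\mathbb EQ$ is a multiple of the identity, and its trace is $\max(d-n,0)$. Hence

$$\mathbb E\mathcal R_{\rm sc}=\max(1-n/d,\,0)+\sigma^2\,\mathbb E\|X^+\|^2.$$

Apply (8) with $G=X^T$ if $n\le d-2$, and with $G=X$ if $n\ge d+2$. ∎

### B.6 Proof of Theorem 3.7

Put $z=X\beta_{\rm s}\sim\mathcal N(0,I_n)$. By Theorem 3.4, $X\Phi_0w=(v^Tw)z$ with $\|v\|=1$. So (5) is solved by $\hat w=s_\lambda v$, and the transferred predictor is $s_\lambda\beta_{\rm s}$, where

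$$s_\lambda=\frac{z^Ty}{\|z\|^2+n\lambda},\qquad \mathcal R^\lambda_{\rm lt}=\sin^2\theta+(s_\lambda-\cos\theta)^2. \tag{9}$$

Write $y=z\cos\theta+\eta$, with $\eta=X(\beta_{\rm t}-\beta_{\rm s}\cos\theta)+\epsilon$. The vector $\beta_{\rm t}-\beta_{\rm s}\cos\theta$ is orthogonal to $\beta_{\rm s}$ and has squared norm $\sin^2\theta$. Thus $\eta\sim\mathcal N(0,(\sigma^2+\sin^2\theta)I_n)$ is independent of $z$.

Since $s_0-\cos\theta=z^+\eta$, equation (8) with $k=1$ gives

$$\mathbb E(s_0-\cos\theta)^2=(\sigma^2+\sin^2\theta)\,\mathbb E\|z^+\|^2=\frac{\sigma^2+\sin^2\theta}{n-2}.$$

This proves the risk formula. Subtracting it from the formula of Theorem 3.6 and letting $n/d\to\gamma$ gives the limit of $\mathcal T_{\rm lt}$. ∎

### B.7 Proof of Theorem 3.8

We have $s_\lambda=s_0\cdot\|z\|^2/(\|z\|^2+n\lambda)$. The first factor tends to $\cos\theta$ in mean square, by B.6. The second lies in $[0,1]$ and tends to $1/(1+\lambda)$ in probability, by the law of large numbers. Hence $s_\lambda\to\cos\theta/(1+\lambda)$ in mean square. By (9), the expected risk tends to $\sin^2\theta+\lambda^2\cos^2\theta/(1+\lambda)^2$, which is the stated value. ∎

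### B.8 Proof of Theorem 3.9

If $n\ge d$, then $Q=0$ almost surely and Lemma 3.2 gives the claim. Let $n<d$. Almost surely $\beta_{\rm sc}\ne0$ and $Q\beta_{\rm s}\ne0$. With $B=\|\beta_{\rm sc}\|^2$ and $q=\|Q\beta_{\rm s}\|^2$, the equation for $c$ reads

$$c^{2/(L-1)}-B/c^2=q.$$

For $c>0$, the left side increases strictly from $-\infty$ to $\infty$. So the positive root is unique, depends continuously on $(B,q)$, and increases strictly with $B$. The same holds for $c_*$. At $\sigma=0$ the value $c_*=1$ solves its equation, so $c_*>1$ when $\sigma>0$.

**Part 1: The fine-tuned predictor.** Fix the data, take $2\delta<\|Q\beta_{\rm s}\|$, and let $t=0$ be the start of fine-tuning. The matrix $N=QW_1$ is constant. Whenever $W_L\ne0$, put $u=u_2$ and $p=Nu$, so that $Q\beta=\|h_2\|\,p$. Lemma 3.3 and (3) give

$$g_L^2\le g_1^2\le\|W_1\|^2\le g_L^2+\delta^2, \tag{10}$$

and therefore

$$\|N-pu^T\|^2\le\|W_1(I-uu^T)\|^2=\|W_1\|^2-g_1^2\le\delta^2. \tag{11}$$

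At $t=0$ we have $\beta=\beta_{\rm s}$, so $p(0)=g_1Q\beta_{\rm s}$ with $1\le g_1\le\sqrt{1+\delta^2}$. Thus $\|N\|\ge\|p(0)\|>2\delta$. By (3), $\|W_L\|^2\ge\|N\|^2-\delta^2>0$ at all times. Hence $u$ and $p$ are defined and continuous on $[0,\infty]$.

Let $\omega(t)=u(0)^Tu(t)$. Applying (11) at times $0$ and $t$ gives, respectively,

$$\|p(t)-\omega(t)p(0)\|\le\delta,\qquad \|p(t)\|\ge\|N\|-\delta\ge\|p(0)\|-\delta.$$

Together these give $|\omega(t)|\,\|p(0)\|\ge\|p(0)\|-2\delta>0$. Since $\omega(0)=1$, continuity keeps $\omega$ positive. So $0\le(1-\omega(t))\|p(0)\|\le2\delta$, and $\|p(t)-p(0)\|\le3\delta$. It follows that $p(\infty)\to Q\beta_{\rm s}$ as $\alpha\to0$.

By Lemma 3.2, the final predictor is $\beta=\beta_{\rm sc}+c_\alpha p(\infty)$, where $c_\alpha=\|h_2\|=g_2\cdots g_L$. By (4), $c_\alpha\le\|\beta\|^{1-1/L}$, so $\beta$ and $c_\alpha$ stay bounded as $\alpha\to0$. By (10) and monotonicity, every gain is within $\delta$ of the geometric mean $\|\beta\|^{1/L}$. Each limit point $c$ of $c_\alpha$ therefore satisfies

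$$c=\|\beta_{\rm sc}+cQ\beta_{\rm s}\|^{1-1/L}=(B+c^2q)^{(L-1)/(2L)}>0,$$

where we used $\beta_{\rm sc}\perp Q\beta_{\rm s}$. Uniqueness of the root proves (6).

**Part 2: The expected risk.** Since $Q\beta_{\rm sc}=0$, equation (6) gives

$$\mathcal R_{\rm sc}-\mathcal R_{\rm ft}=2c\,\beta_{\rm t}^TQ\beta_{\rm s}-c^2q. \tag{12}$$

We first find the limit of (12) in probability. For a deterministic unit vector $w$, rotation invariance shows that $\|Qw\|^2$ has the law of $\chi^2_{d-n}/(\chi^2_{d-n}+\chi^2_n)$, built from two independent chi-square variables. This tends to $1-\gamma$. Hence $q\to1-\gamma$ and, by polarization, $\beta_{\rm t}^TQ\beta_{\rm s}\to(1-\gamma)\cos\theta$.

Next, expand

$$B=\|(I-Q)\beta_{\rm t}\|^2+2\beta_{\rm t}^TX^+\epsilon+\epsilon^T(XX^T)^{-1}\epsilon.$$

- The first term tends to $\gamma$.
- The law of $X^+\epsilon$ is rotation invariant, so the second term has mean square $4\sigma^2\mathbb E\|X^+\|^2/d$. This tends to $0$ by (8).
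- For the third term, condition on $\epsilon$ and rotate it onto the first axis. By B.5, the term has the law of $\sigma^2\chi^2_n/\chi^2_{d-n+1}$, which tends to $\gamma\sigma^2/(1-\gamma)$.

Thus $B\to\gamma+\gamma\sigma^2/(1-\gamma)$ and $c\to c_*$. So (12) converges in probability to the right side of (7).

It remains to pass to expectations. Put $\rho=L/(L-1)>1$. By (6) and Young's inequality,

$$c^{2\rho}\le B+c^2\le B+\frac{c^{2\rho}}{\rho}+\frac1L,\qquad\text{so}\qquad c^{2\rho}\le LB+1.$$

By (8), $\mathbb EB\le1+\sigma^2\mathbb E\|X^+\|^2$ stays bounded. Hence $c^2$ has a bounded moment of order $\rho>1$. The quantity (12) is at most $2c+c^2$ in absolute value, so it is uniformly integrable, and its expectation converges to the same limit. ∎
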